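\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\g}{\gamma}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{(#1,#2)_\Omega}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\title{A short proof of the optimality conditions for
Stokes--Cahn--Hilliard--Oono equations with regular potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the distributed control of the
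Stokes--Cahn--Hilliard--Oono system with quartic potential in a smooth bounded
domain of dimension two or three. We give a short proof of recent results of
Kundu: well-posedness, existence of an optimal control, Fr\'echet
differentiability of the control-to-state operator, and the first-order
condition in terms of the adjoint state. We assume that the initial data have
finite energy, that the targets are square integrable, and that an admissible
control exists. Apart from standard linear theory, the proof uses the energy
identity and one bound for the derivative of the nonlinearity. That bound
handles the state equation and its linearization, and its transpose handles the
adjoint equation. No approximation scheme and no lower bound on the positive
viscosity are needed.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a smooth bounded domain, let
$Q=(0,T)\times\Omega$, and let $T,\mu,\lambda,\alpha,\beta$ be positive
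constants. The control problem $(\mathcal{OP})$ asks for a minimizer of
\begin{equation}\label{cost}
J(\theta)=\frac12\int_Q|v-v_d|^2+\frac12\int_Q|u-u_d|^2+\frac\beta2\int_Q|\theta|^2
\end{equation}
over the set
\[
\Uad=\{\theta\in L^2(0,T;\cH):\ \theta_{\min}\le\theta\le\theta_{\max}
\text{ a.e. in }Q\}.
\]
Here $\cH$ is the space of solenoidal $L^2$ fields, the inequalities hold
componentwise, and $(v,u,w)$ solves the state system $(\mathcal P)$:
\begin{subequations}\label{state}
\begin{align}
&\partial_tv-\mu\Delta v+\nabla p=-\lambda u\nabla w+\theta,\quad \nabla\cdot v=0
&&\text{in }Q,\label{stokes}\\
&\partial_tu+v\cdot\nabla u+\alpha u=\Delta w,\quad w=-\Delta u+f(u)
&&\text{in }Q,\\
&v=0,\quad \partial_{\vec n}u=\partial_{\vec n}w=0
&&\text{on }(0,T)\times\partial\Omega,\\
&v(0)=v_0,\quad u(0)=u_0&&\text{in }\Omega.
\end{align}
\end{subequations}
The potential is $F(u)=\frac14(u^2-1)^2$, and $f(u)=F'(u)=u^3-u$. The unknowns
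are the velocity $v$ and pressure $p$ of a binary mixture, its order parameter
$u$, and the chemical potential $w$. The force $-\lambda u\nabla w$ accounts for
capillarity \cite{AMW}. The term $\alpha u$, which goes back to \cite{OP},
accounts for long-range interactions.

Control problems for the Cahn--Hilliard--Oono equation without flow are treated
in \cite{CGRS}. For couplings with Navier--Stokes, Darcy and Brinkman flows, see
\cite{FRS}, \cite{SW} and \cite{CGSS}, respectively. Peralta \cite{Per} studies a
two-dimensional nonisothermal model with data of finite energy. The problem
$(\mathcal{OP})$ itself is due to Kundu \cite{K}, whose results we reprove. The
argument in \cite{K} uses Galerkin schemes for the state, linearized and adjoint
systems. It estimates separately the difference of two states, the linearized
state, the Taylor remainder and the adjoint state, and chooses $\mu>\lambda$
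along the way.

We replace these four estimates by one. Eliminate $w$ and write the capillary
force as the divergence of a stress. Then $(\mathcal P)$ becomes an equation
$y'+\cA y+N(y)=\theta$ for $y=(v,u)$, where $\cA$ is linear and decoupled and $N$
is a cubic polynomial. Along every trajectory of finite energy,
\begin{equation}\label{idea}
|\dual{DN(y(t))z}{\zeta}|\le b(t)\,\|z\|_{L^2\times H^1}\|\zeta\|_{H^1\times H^1}
\qquad\text{with }b\in L^2(0,T).
\end{equation}
Read as a bound on $DN(y)$, this makes the linearized operator invertible.
Uniqueness, smooth dependence and, with the energy identity, existence all
follow. Read as a bound on the transpose of $DN(y)$, it solves the adjoint
system.

Under assumptions (A1)--(A2) below, which are weaker than those of \cite{K}
apart from the necessary requirement $\Uad\ne\emptyset$, we obtain all the
theorems of \cite{K}. One misprinted space there has to be corrected; see
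Remark~\ref{misprint}. The proof also shows that the control-to-state operator
is of class $C^\infty$, and it gives one more spatial derivative for each adjoint
variable.

The general tools are not new. The stress form of the capillary force is
classical \cite{AMW} and is familiar from uniqueness proofs such as \cite{GMT}.
The implicit function theorem is a standard way to differentiate
control-to-state operators; see \cite{HPUU}, and \cite{HKS} for a recent use in
fluid flow. Shlapunov and Tarkhanov \cite{ST} view the Navier--Stokes equations
as an open injective map, as we do for $(\mathcal P)$. The energy estimate is the
usual one, also used in \cite{K}. Our contribution is the reduction of the whole
analysis to \eqref{idea}. No result on a nonlinear evolution equation is quoted.

Section~2 proves \eqref{idea} and the well-posedness of $(\mathcal P)$.
Section~3 treats, in this order, optimal controls, the linearized system,
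differentiability and the optimality condition.

\section{Well-posedness of $(\mathcal P)$}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$. Brackets $\dual\cdot\cdot$ always denote duality pairings that
extend this inner product. Put $H^k=H^k(\Omega)$ and
$H^k_N=\{u\in H^k:\partial_{\vec n}u=0\}$ for $k=2,3$. Let $\cV$ and $\cH$ be
the closures of the divergence-free fields of $C_0^\infty(\Omega)^n$ in
$H^1_0(\Omega)^n$ and $L^2(\Omega)^n$. Let $A$ be the Stokes operator, with
$D(A)=\cV\cap H^2(\Omega)^n$. Our assumptions are:
\begin{enumerate}
\item[(A1)] $v_0\in\cH$ and $u_0\in H^1$.
\item[(A2)] $v_d\in L^2(Q)^n$, $u_d\in L^2(Q)$, the bounds
$\theta_{\min},\theta_{\max}$ are essentially bounded, and $\Uad\neq\emptyset$.
\end{enumerate}
The last condition is tacit in \cite{K}. It does not follow from
$\theta_{\min}\le\theta_{\max}$, because fields in $\cH$ have mean zero.

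Besides the inverse function theorem, we use the following textbook facts
\cite{GT,LM,T}.
\begin{enumerate}
\item[(S1)] Since $n\le3$, we have $H^1\subset L^6$ and $H^2\subset L^\infty$.
H\"older's inequality and interpolation give, for $k=0,1$,
\[
\|ab\|\le C\|a\|_{H^1}\|b\|_{H^1},\qquad
\|ab\|_{H^k}\le C\|a\|_{H^2}\|b\|_{H^k},\qquad
\|a\|_{H^2}^2\le C\|a\|_{H^1}\|a\|_{H^3}.
\]
\item[(S2)] If $u\in H^1$, $g\in H^k$ with $k\in\{0,1\}$, and
$\ip{\nabla u}{\nabla\phi}=\ip g\phi$ for all $\phi\in H^1$, then
$u\in H_N^{k+2}$, $-\Delta u=g$, and
$\|u\|_{H^{k+2}}\le C(\|g\|_{H^k}+\|u\|)$.
\item[(S3)] Let $X\subset Y\subset Z$ be a Hilbert triple with $X\subset Y$
compact, and let $W=L^2(0,T;X)\cap H^1(0,T;Z)$. Then $C^1([0,T];X)$ is dense in
$W$, and integration by parts in time is valid in $W$. The space $W$ embeds
continuously in $C([0,T];Y)$ and compactly in $L^2(0,T;Y)$. If $\cA:X\to Z$ is
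linear, bounded and coercive, then $z'+\cA z=g\in L^2(0,T;Z)$, $z(0)=z_0\in Y$,
has a unique solution $z\in W$, and for all $t\in[0,T]$
\begin{equation}\label{lions}
\|z(t)\|_Y^2+\int_0^t\big(\|z\|_X^2+\|z'\|_Z^2\big)
\le C\Big(\|z_0\|_Y^2+\int_0^t\|g\|_Z^2\Big).
\end{equation}
\item[(S4)] The gradient is an isomorphism from $L^2_0(\Omega)$, the mean-zero
$L^2$ functions, onto the annihilator of $\cV$ in $H^{-1}(\Omega)^n$.
\end{enumerate}

\subsection{Weak solutions and the basic estimate}

\begin{definition}\label{weak}
Let $\theta\in L^2(0,T;\cH)$. A weak solution of $(\mathcal P)$ is a triple
\[
v\in L^2(0,T;\cV)\cap H^1(0,T;\cV^*),\quad
u\in L^\infty(0,T;H^1)\cap H^1(0,T;(H^1)^*),\quad w\in L^2(0,T;H^1)
\]
with $v(0)=v_0$ and $u(0)=u_0$ such that, for a.e.\ $t$ and all $\psi\in\cV$,
$\phi\in H^1$,
\begin{subequations}\label{wf}
\begin{align}
\dual{\partial_tv}\psi+\mu\ip{\nabla v}{\nabla\psi}+\lambda\ip{u\nabla w}\psi
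&=\ip\theta\psi,\label{wf1}\\
\dual{\partial_tu}\phi+\ip{\nabla w-uv}{\nabla\phi}+\alpha\ip u\phi&=0,\label{wf2}\\
\ip{\nabla u}{\nabla\phi}+\ip{f(u)}\phi&=\ip w\phi.\label{wf3}
\end{align}
\end{subequations}
\end{definition}

As in \cite{K}, states are measured in the space
\begin{multline*}
\cF=\big[L^2(0,T;\cV)\cap H^1(0,T;\cV^*)\big]\\
\times\big[L^2(0,T;H^3)\cap C([0,T];H^1)\cap H^1(0,T;(H^1)^*)\big]
\times L^2(0,T;H^1).
\end{multline*}
We use two triples of spaces, the first for states and the second for adjoint
states:
\begin{align*}
X_0&=\cV\times H^3_N,& Y_0&=\cH\times H^1,& Z_0&=\cV^*\times(H^1)^*=Y_1^*,\\
X_1&=D(A)\times H^3_N,& Y_1&=\cV\times H^1,& Z_1&=\cH\times(H^1)^*=Y_0^*.
\end{align*}
Put $W_j=L^2(0,T;X_j)\cap H^1(0,T;Z_j)$. For $y=(v,u)\in X_0$ and
$\zeta=(\psi,\phi)\in Y_1$, define
\[
\dual{\cA y}\zeta=\mu\ip{\nabla v}{\nabla\psi}-\ip{\nabla\Delta u}{\nabla\phi}
+\alpha\ip u\phi .
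\]
This form is symmetric on $X_0$, where its middle term equals
$\ip{\Delta u}{\Delta\phi}$.

Expand $v$ and $u$ in the eigenfunctions of $A$ and of the Neumann operator
$-\Delta$, with eigenvalues $\kappa_i$ and $\nu_i$. Then $\cA$ multiplies the
coefficients $v_i$ and $u_i$ by $\mu\kappa_i$ and $\nu_i^2+\alpha$. Equivalent
squared norms on $X_j$, $Y_j$, $Z_j$ are
\[
\sum_i(\mu\kappa_i)^{j+s}v_i^2+\sum_i(\nu_i^2+\alpha)^{1/2+s}u_i^2
\qquad\text{with }s=1,0,-1,\text{ respectively}.
\]
Thus (S3) applies to $\cA$ on both triples. In particular,
$W_0\times L^2(0,T;H^1)$ is a closed subspace of $\cF$ with an equivalent norm.

\begin{lemma}\label{linear}
Let $j\in\{0,1\}$ and $B\in L^2(0,T;\cL(Y_j,Z_j))$. Then
$z\mapsto(z'+\cA z+Bz,\,z(0))$ is an isomorphism from $W_j$ onto
$L^2(0,T;Z_j)\times Y_j$. The solution for the data $(g,z_0)$ satisfies
\eqref{lions} with a constant that depends on $B$ only through a bound for its
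norm.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ define the bounded operator $L_sz=(z'+\cA z+sBz,\,z(0))$. Let
$L_sz=(g,z_0)$, and let $e(t)$ be the left side of \eqref{lions}. Applying
\eqref{lions} with $g-sBz$ in place of $g$ gives
\[
e(t)\le C\Big(\|z_0\|_{Y_j}^2+\int_0^t\|g\|_{Z_j}^2\Big)
+C\int_0^t\|B\|_{\cL(Y_j,Z_j)}^2\,e .
\]
Gronwall's inequality yields the asserted estimate, uniformly in $s$. Since
$L_0$ is onto, so is $L_1$, by the method of continuity
\cite[Theorem~5.2]{GT}.
\end{proof}

For $y=(v,u)\in X_0$ put $w(y)=-\Delta u+f(u)$, and define $N(y)\in Z_0$ by
\[
\dual{N(y)}\zeta=-\lambda\ip{\nabla u\otimes\nabla u}{\nabla\psi}
+\ip{\nabla f(u)-uv}{\nabla\phi}.
\]
With $w=w(y)$ we have
\[
u\nabla w=\nabla\cdot(\nabla u\otimes\nabla u)
+\nabla\big(uw-F(u)-\tfrac12|\nabla u|^2\big).
\]
The last term is the gradient of an $H^1$ function, so it is orthogonal to $\cV$.
Hence, for all $y\in X_0$ and $\zeta\in Y_1$,
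\begin{equation}\label{form}
\dual{\cA y+N(y)}\zeta=\mu\ip{\nabla v}{\nabla\psi}+\lambda\ip{u\nabla w}\psi
+\ip{\nabla w-uv}{\nabla\phi}+\alpha\ip u\phi .
\end{equation}

By a \emph{continuous polynomial} we mean a finite sum of bounded multilinear
maps restricted to the diagonal. Such a map is of class $C^\infty$ and is
Lipschitz on bounded sets.

\begin{lemma}[Basic estimate]\label{key}
The maps $N:W_0\to L^2(0,T;Z_0)$ and $w:W_0\to L^2(0,T;H^1)$ are continuous
polynomials. Put $m(y)=1+\|v\|_{H^1}+\|u\|_{H^3}+\|u\|_{H^2}^2$. Then
\begin{align}
\|DN(y)\|_{\cL(Y_0,Z_0)}&\le C\,m(y)&&(y\in X_0),\label{basic}\\
\|m(y)\|_{L^2(0,T)}&\le C\big(1+\|y\|_{W_0}^2\big)&&(y\in W_0).\label{mbound}
\end{align}
\end{lemma}

\begin{proof}
For $y\in W_0$, the norms of $v$ in $L^2(0,T;H^1)$ and of $u$ in
$L^2(0,T;H^3)$ and $C([0,T];H^1)$ are at most $C\|y\|_{W_0}$. By (S1), so is the
norm of $u$ in $L^4(0,T;H^2)$. This proves \eqref{mbound}. Again by (S1),
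\begin{gather*}
\|\nabla u_1\otimes\nabla u_2\|\le C\|u_1\|_{H^3}\|u_2\|_{H^1},\qquad
\|uv\|\le C\|u\|_{H^1}\|v\|_{H^1},\qquad \|uv\|\le C\|u\|_{H^2}\|v\|,\\
\|u_1u_2u_3\|_{H^1}\le C\|u_1\|_{H^2}\|u_2\|_{H^2}\|u_3\|_{H^1}.
\end{gather*}
Taking $L^2$ norms in time shows that the bilinear and trilinear terms of $N$
and $w$ are bounded on $W_0$. For $z=(\vp_1,\vp_2)$, the product rule gives
\begin{align*}
\dual{DN(y)z}\zeta={}&-\lambda\ip{\nabla u\otimes\nabla\vp_2
+\nabla\vp_2\otimes\nabla u}{\nabla\psi}\\
&+\ip{\nabla(3u^2\vp_2-\vp_2)-\vp_2v-u\vp_1}{\nabla\phi}.
\end{align*}
The same four inequalities bound this by
$Cm(y)(\|\vp_1\|+\|\vp_2\|_{H^1})\|\zeta\|_{Y_1}$, which is \eqref{basic}.
\end{proof}

We now define the smooth map
\[
\Phi:W_0\to L^2(0,T;Z_0)\times Y_0,\qquad \Phi(y)=\big(y'+\cA y+N(y),\,y(0)\big).
\]
Lemma~\ref{key} has three immediate consequences.
\begin{enumerate}
\item[(a)] \emph{$D\Phi(y)$ is an isomorphism for every $y\in W_0$.} This is
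Lemma~\ref{linear} with $B=DN(y)$.
\item[(b)] \emph{Differences are linear.} For $y,\tilde y\in W_0$ put
$B=\int_0^1DN(sy+(1-s)\tilde y)\,ds$. Since $m$ is convex, at a.e.\ time
\begin{equation}\label{secant}
N(y)-N(\tilde y)=B(y-\tilde y),\qquad
\|B\|_{\cL(Y_0,Z_0)}\le C\big(m(y)+m(\tilde y)\big).
\end{equation}
\item[(c)] \emph{$\Phi$ is weakly sequentially continuous.} If
$y_k\rightharpoonup y$ in $W_0$, then $y_k\to y$ in $L^2(0,T;Y_0)$ by (S3). By
\eqref{secant} and \eqref{mbound}, $N(y_k)\to N(y)$ in $L^1(0,T;Z_0)$. Being
bounded in $L^2(0,T;Z_0)$, the sequence converges weakly there. The other terms
of $\Phi$ are bounded and linear.
\end{enumerate}

\subsection{Existence and continuous dependence}

Write $y_0=(v_0,u_0)$, and identify a control $\theta$ with
$(\theta,0)\in L^2(0,T;Z_0)$.

\begin{theorem}\label{apriori}
Assume {\rm(A1)} and let $\theta\in L^2(0,T;\cH)$. A triple $(v,u,w)$ is a weak
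solution of $(\mathcal P)$ if and only if $y=(v,u)\in W_0$, $w=w(y)$ and
$\Phi(y)=(\theta,y_0)$. Every weak solution satisfies $\|(v,u,w)\|_\cF\le C$,
where $C$ depends on the data only through bounds for $\|v_0\|$,
$\|u_0\|_{H^1}$ and $\|\theta\|_{L^2(Q)}$.
\end{theorem}

\begin{proof}
Step 1. Let $(v,u,w)$ be a weak solution with $\|u\|_{H^1}\le R$ at a.e.\ time.
Then $\|f(u)\|\le C_R$. The choice $\phi=1$ in \eqref{wf3} and Poincar\'e's
inequality give $\|w\|_{H^1}\le C_R(1+\|\nabla w\|)$. By (S2),
$\|u\|_{H^2}\le C_R(1+\|\nabla w\|)$. Since
$\|\nabla f(u)\|\le\|f'(u)\|_{L^3}\|\nabla u\|_{L^6}\le C_R\|u\|_{H^2}$, a second
use of (S2) gives $u\in H^3_N$, $w=w(y)$ and
\begin{equation}\label{elliptic}
\|u\|_{H^3}\le C_R(1+\|\nabla w\|).
\end{equation}
Thus $y\in W_0$, and \eqref{form} shows that $\Phi(y)=(\theta,y_0)$. The converse
follows from \eqref{form} and Lemma~\ref{key}.

Step 2. Let
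$E(y)=\frac12\|v\|^2+\frac\lambda2\|\nabla u\|^2+\lambda\int_\Omega F(u)$. The
identity
\[
E(y(t))-E(y(0))=\int_0^t\big(\dual{\partial_tv}v+\lambda\dual{\partial_tu}{w(y)}\big)
\]
holds for $y\in C^1([0,T];X_0)$. Both sides are continuous on $W_0$ by
Lemma~\ref{key}, so it holds for all $y\in W_0$. Take $\psi=v$ and
$\phi=\lambda w$ in \eqref{wf1}--\eqref{wf2}. The coupling terms cancel, and
$\ip uw=\|\nabla u\|^2+\int_\Omega(u^4-u^2)\ge-|\Omega|/4$. Therefore
\[
\frac d{dt}E+\mu\|\nabla v\|^2+\lambda\|\nabla w\|^2
=\ip\theta v-\alpha\lambda\ip uw
\le E+\frac12\|\theta\|^2+\frac{\alpha\lambda|\Omega|}4 .
\]
As $F(u)\ge u^2-2$, Gronwall's inequality bounds $y$ in $C([0,T];Y_0)$ and
$\nabla v,\nabla w$ in $L^2(Q)$. By \eqref{elliptic}, $y$ is bounded in
$L^2(0,T;X_0)$, and then $m(y)$ is bounded in $L^2(0,T)$ by (S1). Taking
$\tilde y=0$ in \eqref{secant} gives $\|N(y)\|_{Z_0}\le Cm(y)\|y\|_{Y_0}$. So the
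equation bounds $y'$ in $L^2(0,T;Z_0)$. Finally, Lemma~\ref{key} bounds $w$.
\end{proof}

\begin{theorem}\label{existence}
Assume {\rm(A1)} and let $\theta\in L^2(0,T;\cH)$. Then $(\mathcal P)$ has a weak
solution. For each weak solution there is $\Pi\in C([0,T];L^2_0(\Omega))$,
bounded in terms of the data, such that \eqref{stokes} holds in distributions
with $p=\partial_t\Pi$.
\end{theorem}

\begin{proof}
Consider the set of $(\theta,y_0)\in L^2(0,T;\cH)\times Y_0$ that lie in
$\Phi(W_0)$. It contains $0=\Phi(0)$. It is open, by (a) and the inverse function
theorem. It is also closed: along a convergent sequence of data the solutions
are bounded in $W_0$ by Theorem~\ref{apriori}, and by (c) any weak cluster point
solves the limit problem. By connectedness, the set is the whole space.

The function
$G(t)=v(t)-v_0+\int_0^t(-\mu\Delta v+\lambda u\nabla w-\theta)$ lies in
$C([0,T];H^{-1}(\Omega)^n)$ and is bounded by Theorem~\ref{apriori}. It
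annihilates $\cV$ by \eqref{wf1}. Use (S4) to write $G=-\nabla\Pi$, and
differentiate in time.
\end{proof}

\begin{theorem}\label{lipschitz}
Assume {\rm(A1)}. Let $(v_i,u_i,w_i)$, $i=1,2$, be weak solutions for controls
$\theta_i\in L^2(0,T;\cH)$ of norm at most $K$. Then
\[
\|(v_1,u_1,w_1)-(v_2,u_2,w_2)\|_\cF\le C\|\theta_1-\theta_2\|_{L^2(Q)},
\]
where $C$ depends on $K$ and $y_0$. In particular, weak solutions are unique.
\end{theorem}

\begin{proof}
By (b), the difference $z=y_1-y_2$ solves $z'+\cA z+Bz=\theta_1-\theta_2$ with
$z(0)=0$. Theorem~\ref{apriori} and \eqref{mbound} bound $B$ in
$L^2(0,T;\cL(Y_0,Z_0))$. Apply Lemma~\ref{linear}, and recall that
$y\mapsto w(y)$ is Lipschitz on bounded sets.
\end{proof}

The control-to-state operator $\cS:L^2(0,T;\cH)\to\cF$, $\theta\mapsto(v,u,w)$,
is therefore well defined.

\section{Optimality condition}

\begin{lemma}\label{optimal}
Under {\rm(A1)--(A2)}, the problem $(\mathcal{OP})$ has a solution.
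\end{lemma}

\begin{proof}
The set $\Uad$ is nonempty, bounded, closed and convex. By
Theorem~\ref{apriori}, there is a minimizing sequence with
$\theta_k\rightharpoonup\theta\in\Uad$ whose states satisfy
$y_k\rightharpoonup y$ in $W_0$. By (c), $\Phi(y)=(\theta,y_0)$. Weak lower
semicontinuity of the norms in \eqref{cost} shows that $\theta$ is optimal.
\end{proof}

From now on, $\hat\theta\in L^2(0,T;\cH)$ is a fixed control,
$(\hat v,\hat u,\hat w)=\cS(\hat\theta)$, and $\hat y=(\hat v,\hat u)$.

\subsection{The linearized system}

For $h\in L^2(0,T;\cH)$ consider
\begin{subequations}\label{lin}
\begin{align}
&\partial_t\vp_1-\mu\Delta\vp_1+\nabla\bar p
=-\lambda\vp_2\nabla\hat w-\lambda\hat u\nabla\vp_3+h,\qquad\nabla\cdot\vp_1=0,\\
&\partial_t\vp_2+\vp_1\cdot\nabla\hat u+\hat v\cdot\nabla\vp_2+\alpha\vp_2=\Delta\vp_3,\\
&\vp_3=-\Delta\vp_2+f'(\hat u)\vp_2\label{lin3}
\end{align}
\end{subequations}
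in $Q$. The boundary conditions are $\vp_1=0$ and
$\partial_{\vec n}\vp_2=\partial_{\vec n}\vp_3=0$, and the initial values of
$\vp_1,\vp_2$ are zero. Weak solutions are sought in $\cF$, with test functions
as in \eqref{wf}.

\begin{theorem}\label{linearized}
Assume {\rm(A1)}. For each $h\in L^2(0,T;\cH)$, the system \eqref{lin} has a
unique weak solution. For all $t\in[0,T]$ it satisfies
\[
\|\vp_1(t)\|^2+\|\vp_2(t)\|_{H^1}^2
+\int_0^t\big(\|\vp_1\|_{H^1}^2+\|\vp_2\|_{H^3}^2+\|\vp_3\|_{H^1}^2\big)
\le C\int_0^t\|h\|^2 .
\]
\end{theorem}

\begin{proof}
The weak form of \eqref{lin3} says that $z=(\vp_1,\vp_2)$ takes values in $X_0$
and that $\vp_3=Dw(\hat y)z$. Differentiating the polynomial identity
\eqref{form} gives
\begin{equation}\label{dform}
\begin{split}
\dual{\cA z+DN(\hat y)z}\zeta={}&\mu\ip{\nabla\vp_1}{\nabla\psi}
+\lambda\ip{\vp_2\nabla\hat w+\hat u\nabla\vp_3}\psi\\
&+\ip{\nabla\vp_3-\vp_2\hat v-\hat u\vp_1}{\nabla\phi}+\alpha\ip{\vp_2}\phi .
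\end{split}
\end{equation}
So the rest of the system is the equation $D\Phi(\hat y)z=(h,0)$. Apply
Lemma~\ref{linear} with $B=DN(\hat y)$. For $\vp_3$, use the bound
$\|\vp_3\|_{H^1}\le C\|\vp_2\|_{H^3}+Cm(\hat y)\|\vp_2\|_{H^1}$ from (S1).
\end{proof}

\subsection{Differentiability of the control-to-state operator}

\begin{theorem}\label{frechet}
Assume {\rm(A1)}. The operator $\cS:L^2(0,T;\cH)\to\cF$ is of class $C^\infty$ in
the sense of Fr\'echet, and $D\cS(\hat\theta)h=(\vp_1,\vp_2,\vp_3)$ is the weak
solution of \eqref{lin}.
\end{theorem}

\begin{proof}
By (a), $\Phi$ has a $C^\infty$ local inverse $\Psi$ near
$\Phi(\hat y)=(\hat\theta,y_0)$. By uniqueness, $\cS(\theta)=(y,w(y))$ with
$y=\Psi(\theta,y_0)$ for $\theta$ near $\hat\theta$. So $\cS$ is smooth, and
$D\cS(\hat\theta)h=(z,Dw(\hat y)z)$ with $z=D\Phi(\hat y)^{-1}(h,0)$.
\end{proof}

By the chain rule,
\begin{equation}\label{DJ}
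DJ(\hat\theta)h=\int_Q\big((\hat v-v_d)\cdot\vp_1+(\hat u-u_d)\vp_2
+\beta\hat\theta\cdot h\big).
\end{equation}
Since $\Uad$ is convex, every locally optimal control $\hat\theta$ satisfies
\begin{equation}\label{VI0}
DJ(\hat\theta)(\theta-\hat\theta)\ge0\qquad\text{for all }\theta\in\Uad .
\end{equation}

\subsection{First-order optimality condition}

The adjoint system is
\begin{subequations}\label{adj}
\begin{align}
&-\partial_t\g_1-\mu\Delta\g_1+\nabla q+\g_2\nabla\hat u=\hat v-v_d,
\qquad\nabla\cdot\g_1=0,\\
&-\partial_t\g_2-\hat v\cdot\nabla\g_2+\alpha\g_2+\lambda\nabla\hat w\cdot\g_1
+f'(\hat u)\g_3-\Delta\g_3=\hat u-u_d,\\
&\g_3=-\Delta\g_2-\lambda\nabla\hat u\cdot\g_1\label{adj3}
\end{align}
\end{subequations}
in $Q$. The boundary conditions are $\g_1=0$ and
$\partial_{\vec n}\g_2=\partial_{\vec n}\g_3=0$, and $\g_1(T)=0$, $\g_2(T)=0$.

Put $M=\cV\times H^2_N$. A weak solution of \eqref{adj} consists of
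\begin{equation}\label{class}
\g=(\g_1,\g_2)\in L^2(0,T;M)\cap H^1(0,T;M^*),\qquad\g_3\in L^2(Q),
\end{equation}
such that $\g(T)=0$, equation \eqref{adj3} holds, and, for a.e.\ $t$ and all
$z=(\vp_1,\vp_2)\in X_0$,
\begin{multline}\label{adjweak}
-\dual{\g'}z+\mu\ip{\nabla\g_1}{\nabla\vp_1}+\ip{\g_2\nabla\hat u}{\vp_1}
+\ip{\g_3}{-\Delta\vp_2+f'(\hat u)\vp_2}\\
+\ip{\alpha\g_2-\hat v\cdot\nabla\g_2+\lambda\nabla\hat w\cdot\g_1}{\vp_2}
=\ip{\hat y-y_d}z .
\end{multline}
Here $y_d=(v_d,u_d)$. By density, one may equally test with all $z\in M$.

\begin{theorem}\label{adjoint}
Assume {\rm(A1)--(A2)}. The system \eqref{adj} has a unique weak solution. It has
the additional regularity
\begin{gather*}
\g_1\in L^2(0,T;D(A))\cap H^1(0,T;\cH),\qquad
\g_2\in L^2(0,T;H^3_N)\cap H^1(0,T;(H^1)^*),\\
\g_3\in L^2(0,T;H^1).
\end{gather*}
\end{theorem}

\begin{proof}
Let $\g\in M$, define $\g_3$ by \eqref{adj3}, and take $\zeta=\g$ in
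\eqref{dform}. Integration by parts gives
\[
\lambda\ip{\hat u\nabla\vp_3}{\g_1}+\ip{\nabla\vp_3}{\nabla\g_2}=\ip{\vp_3}{\g_3},
\qquad
-\ip{\hat u\vp_1}{\nabla\g_2}=\ip{\g_2\nabla\hat u}{\vp_1}.
\]
Hence \eqref{adjweak} is the same as
\begin{equation}\label{adjabs}
-\dual{\g'}z+\dual{\cA z+DN(\hat y)z}\g=\ip{\hat y-y_d}z
\qquad\text{for all }z\in X_0 .
\end{equation}

\emph{Existence.} The transpose $DN(\hat y)^*$ maps $Z_0^*=Y_1$ to
$Y_0^*=Z_1$ and has the same norm as $DN(\hat y)$. By Lemma~\ref{key}, it belongs
to $L^2(0,T;\cL(Y_1,Z_1))$. Lemma~\ref{linear}, with $j=1$ and time reversed,
provides $\g\in W_1$ with
\[
-\g'+\cA\g+DN(\hat y)^*\g=\hat y-y_d\ \text{ in }Y_0^*,\qquad\g(T)=0 .
\]
Since $\cA$ is symmetric, \eqref{adjabs} holds. Moreover,
$\g_1\in C([0,T];\cV)$ and
$\|\nabla\hat u\cdot\g_1\|_{H^1}\le C\|\hat u\|_{H^3}\|\g_1\|_{H^1}$, so
$\g_3\in L^2(0,T;H^1)$.

\emph{Uniqueness.} Let $\g$ be any weak solution, and let $z\in W_0$ with
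$z(0)=0$. Both belong to $L^2(0,T;M)\cap H^1(0,T;M^*)$, so we may insert $z(t)$
in \eqref{adjabs} and integrate by parts in time. This gives
\begin{equation}\label{duality}
\int_0^T\dual{z'+\cA z+DN(\hat y)z}\g=\int_0^T\ip{\hat y-y_d}z .
\end{equation}
By (a), $z'+\cA z+DN(\hat y)z$ ranges over all of $L^2(0,T;Z_0)$, the dual of
$L^2(0,T;Y_1)$. Thus \eqref{duality} determines $\g$, and \eqref{adj3} then
determines $\g_3$.
\end{proof}

The pressures $\bar p$ and $q$ are recovered from (S4), exactly as $p$ was in
Theorem~\ref{existence}.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A2)}. Let $\hat\theta\in\Uad$ be a locally optimal control for
$(\mathcal{OP})$, and let $(\g_1,\g_2,\g_3)$ solve \eqref{adj}. Then
\begin{equation}\label{VI}
\int_Q(\g_1+\beta\hat\theta)\cdot(\theta-\hat\theta)\ge0
\qquad\text{for all }\theta\in\Uad .
\end{equation}
Equivalently, $\hat\theta$ is the projection of $-\g_1/\beta$ onto $\Uad$ in
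$L^2(0,T;\cH)$.
\end{theorem}

\begin{proof}
Take $z=D\Phi(\hat y)^{-1}(h,0)$ in \eqref{duality}. The left side becomes
$\int_Qh\cdot\g_1$, so \eqref{DJ} reads
$DJ(\hat\theta)h=\int_Q(\g_1+\beta\hat\theta)\cdot h$. Now \eqref{VI0} is
\eqref{VI}. This inequality characterizes the projection onto a closed convex
set.
\end{proof}

\begin{remark}\label{misprint}
The adjoint theorem of \cite{K} is printed with $\g_2\in H^1(0,T;H^2(\Omega))$,
whereas its proof estimates $\partial_t\g_2$ in the dual space $H^2(\Omega)^*$.
Theorem~\ref{adjoint} implies the statement with the dual space. The printed
version cannot hold in general. Indeed, let $y_0=0$, $v_d=0$ and $\Uad=\{0\}$, so
that $\hat y=0$. Choose $\chi\in H^1(0,T;H^1)\cap L^2(0,T;H^5)$ with compact
support in $Q$ and $\chi\notin H^1(0,T;H^2)$. For the target
$u_d=\partial_t\chi-\Delta^2\chi-\Delta\chi-\alpha\chi\in L^2(0,T;H^1_0(\Omega))$,
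the adjoint state is $(0,\chi,-\Delta\chi)$.
\end{remark}

\section*{Future scope}

The proof relies on constant viscosity and mobility, on the quartic potential,
and on the absence of a convective term in \eqref{stokes}. It is natural to ask
for which more general models a bound like \eqref{basic} is available.

\end{document}
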